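# The Deciding Order of Discretization Drift in Two-Player Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Modified equations from backward error analysis are used to predict whether gradient descent is stable at an equilibrium of a two-player game. We determine, up to a constant factor, how many orders of discretization drift this prediction needs in the worst case. For simultaneous updates, one order suffices. For alternating updates with $d$ parameters, the answer is $\Theta(d^2)$. We construct quadratic zero-sum games on which alternating gradient descent diverges for all small learning rates, although the first $(1/8-o(1))d^2$ modified equations all converge. We also construct games with the opposite behavior. Conversely, order $d(d-1)/2$ always suffices. The same quadratic growth appears in simultaneous gradient descent once the interaction terms of its drift are canceled by explicit regularization.

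## 1 Introduction

Gradient descent in a game can be unstable at an equilibrium where the gradient flow is stable. Rosca et al. (2021) explain this through *discretization drift* (DD). They derive first-order modified equations for simultaneous and alternating updates, and propose to read the stability of training from the Jacobians of these equations. They single out alternating updates as a target for the method, and caution that it neglects higher-order drift.

The natural remedy is to keep more orders. We show that no fixed number of orders is enough for alternating updates, even for quadratic zero-sum games and arbitrarily small learning rates.

**Contributions**: Our main results, Theorems 3.2 and 3.3, show that the order needed to decide the stability of alternating updates grows quadratically with the number of parameters. The two bounds are asymptotically within a factor of four. We also:

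- Give a four-parameter zero-sum game that the first-order test declares stable and on which training diverges (Section 4.1).
- Identify settings where low orders are reliable (Sections 3.1 and 4.2).
- Extend the quadratic bounds to multiple updates per player, and to the explicit regularizer of Rosca et al. (Section 5).

## 2 Background

**Two-player games:** The players have parameters $\phi$ and $\theta$, of total dimension $d$, and smooth update functions $f$ and $g$. Vectors are columns. In a zero-sum game, $f=\nabla_\phi E$ and $g=-\nabla_\theta E$. At an equilibrium, where $f=g=0$, we write the Jacobian of $(f,g)$ as

$$J=\begin{bmatrix}A&B\\C&D\end{bmatrix}=J_\phi+J_\theta,\qquad J_\phi=\begin{bmatrix}A&B\\0&0\end{bmatrix},\qquad J_\theta=\begin{bmatrix}0&0\\C&D\end{bmatrix}.$$

We assume throughout that $J$ is invertible. With learning rate $h$, a simultaneous step has Jacobian $M(h)=I+hJ$. A round of $m$ updates of $\phi$ followed by $k$ updates of $\theta$ has Jacobian

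$$M(h)=\left(I+\tfrac hkJ_\theta\right)^k\left(I+\tfrac hmJ_\phi\right)^m. \tag{1}$$

Unless stated otherwise, *alternating* means $m=k=1$.

Unequal learning rates can be absorbed into $f$ and $g$, so that both players are followed on one clock. In a zero-sum game, rescaling each player's coordinates then restores the zero-sum form. With this convention our results hold for every fixed learning rate ratio.

**Backward error analysis:** The modified equation of order $N$ adds corrections in $h,\dots,h^N$ to $(f,g)$, so that its time-$h$ flow matches one update up to $O(h^{N+2})$ (Hairer et al., 2006). For equal learning rates, the equations of Rosca et al. are the case $N=1$. The Jacobian $\tilde J_N$ of the modified equation at the equilibrium is a truncated matrix logarithm:

$$\Omega(h):=\frac1h\log M(h)=\sum_{j\ge0}h^j\Omega_j,\qquad \tilde J_N(h)=\sum_{j=0}^Nh^j\Omega_j,\qquad \Omega_0=J.$$

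We will use two consequences. Suppose $i\omega$ is a simple imaginary eigenvalue of $J$, with left and right eigenvectors normalized by $\ell r=1$. Put $c_j=\ell\,\Omega_jr$. Let $\lambda(h)$ and $\tilde\lambda_N(h)$ be the nearby eigenvalues of $\Omega(h)$ and $\tilde J_N(h)$. First-order perturbation of a simple eigenvalue gives $\lambda'(0)=c_1$ and

$$\tilde\lambda_N(h)=\lambda(h)-c_{N+1}h^{N+1}+O(h^{N+2}). \tag{2}$$

If $M$ has degree two in $h$, expanding the logarithm gives $\Omega_2=-J^3/6-(J\Omega_1+\Omega_1J)/2$. Hence

$$\operatorname{Re}c_2=\omega\operatorname{Im}\lambda'(0). \tag{3}$$

## 3 The deciding order of DD

Let $\rho$ denote the spectral radius. We call an equilibrium *stable*, *unstable* or *neutral* if $\rho(M(h))-1$ is negative, positive or zero for all small $h>0$. Order $N$ *predicts* one of these three outcomes through the sign of the largest real part of an eigenvalue of $\tilde J_N(h)$. Both quantities are semialgebraic in $h$, so their signs are constant for small $h>0$.

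**Definition 3.1.** The *deciding order* of a non-neutral equilibrium is the least $N_0$ such that every order $N\ge N_0$ makes the correct prediction.

### 3.1 Simultaneous updates

**Proposition 3.1.** *For simultaneous updates, the deciding order is at most 1 in every dimension.*

### 3.2 Alternating updates

**Theorem 3.2 (lower bound).** *Let $n\ge4$, let $2\le K\le\binom{n-1}2$, and let $s\in\{-1,1\}$. There is a quadratic zero-sum game $E$ with $n$ parameters per player for which alternating updates have the following properties.*

1. *For some $c>0$, $\ \rho(M(h))=1-s\,c\,h^{K+1}+O(h^{K+2})$.*
2. *Every order $1\le N<K$ predicts instability if $s=1$, and stability if $s=-1$. Each of these predictions is therefore the opposite of the truth.*
3. *The deciding order is exactly $K$.*

*Moreover, $E$ is strongly concave in $\phi$ and $\max_\phi E$ is strongly convex in $\theta$. In particular, the origin is the unique global minimax point.*

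**Theorem 3.3 (upper bound).** *For alternating updates in any two-player game with $d$ parameters, every non-neutral equilibrium has deciding order at most $\binom d2$. There is also $c>0$ such that $|\rho(M(h))-1|\ge c\,h^{1+\binom d2}$ for all small $h>0$.*

*Remark*: Theorem 3.3 allows repeated eigenvalues and Jordan blocks. For $d=2$, it shows that the first-order test is always correct at non-neutral equilibria.

*Remark*: The theorems also describe the updates themselves. For a fixed game, the dominant mode can need $h^{-\Theta(d^2)}$ alternating steps to double or halve, and it never needs more. For simultaneous updates, $O(h^{-2})$ steps suffice.

### 3.3 Sketch of the proofs

Complete proofs are in the Supplementary Material. The lower bound has four steps.

**Step 1:** We take $n$ rescaled copies of the two-parameter example of Rosca et al. All rotate at frequency one, but DD damps them at different rates. Coupling them with strength $\delta$ and setting $h=\delta\eta$ leads to a matrix pencil $Z+\eta H$. The diagonal matrix $H$ records the damping, and the coupling $Z$ can be any complex symmetric matrix.

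**Step 2:** The characteristic polynomial of this pencil defines a plane curve with $\Theta(n^2)$ free coefficients. Interpolation makes one eigenvalue imaginary to order $\Theta(n^2)$ in $\eta$, while the other eigenvalues remain stable.

**Step 3:** We make one copy very stiff. It barely affects the tangency from Step 2, but it determines the signs of the truncation errors in (2).

**Step 4:** The implicit function theorem transfers these properties from the pencil to an actual game.

For the upper bound, we multiply the nonzero quantities $(\mu_j\mu_l-1)/h$ over pairs of eigenvalues of $M(h)$. The product is a polynomial of degree at most $\binom d2$. This limits the total order to which eigenvalues can approach the unit circle, and with it the accuracy needed to locate them.

## 4 Zero-sum games

### 4.1 An illustrative example

The first-order test already fails for

$$E=-\tfrac32\phi_1^2-\tfrac12\theta_1^2+\tfrac1{\sqrt3}\left(\sqrt5\,\phi_1(\theta_2-\theta_1)+\phi_2(\theta_1+2\theta_2)\right).$$

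For alternating updates in any game, one block row operation gives

$$\det(\mu I-M(h))=\det\begin{bmatrix}(\mu-1)I-hA&-hB\\-\mu hC&(\mu-1)I-hD\end{bmatrix}. \tag{4}$$

With $\mu=1+hz$, the eigenvalue equation of the example is

$$z^4+(2+5h)z^3+(2+2h+5h^2)z^2+(2+6h)z+1=0.$$

At $h=0$ the left side is $(z^2+1)(z+1)^2$, so only the roots near $\pm i$ matter. The root near $i$ is

$$z=i+\left(-\tfrac12+\tfrac i4\right)h-\left(\tfrac3{16}+\tfrac{17i}{32}\right)h^2+O(h^3).$$

Thus $\lambda=h^{-1}\log(1+hz)$ has $\lambda'(0)=i/4$. Using (2) and (3) for the second expansion,

$$\operatorname{Re}\lambda(h)=\frac{h^2}{16}+O(h^3),\qquad \operatorname{Re}\tilde\lambda_1(h)=-\frac{3h^2}{16}+O(h^3).$$

For every small learning rate, the first-order modified flow converges from every starting point. Alternating gradient descent diverges from almost every starting point.

### 4.2 Nash equilibria

The minimax points in Theorem 3.2 cannot be replaced by Nash equilibria.

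**Proposition 4.1.** *At a local Nash equilibrium of a zero-sum game, alternating updates are either neutral, or stable with deciding order 0.*

## 5 Explicit regularization and multiple updates

Rosca et al. improve simultaneous gradient descent by canceling the interaction terms of DD. In a zero-sum game they add $\frac h4\|\nabla_\theta E\|^2$ to the first player's loss and $\frac h4\|\nabla_\phi E\|^2$ to the second's. In any game, canceling these terms gives

$$M(h)=I+hJ+\tfrac{h^2}2(J_\phi J_\theta+J_\theta J_\phi). \tag{5}$$

This change raises the worst-case deciding order from 1 to $\Theta(d^2)$.

**Theorem 5.1.**

*(a) Theorem 3.2 also holds for the regularized updates (5). Their deciding order is always at most $3\binom d2$.*

*(b) For the updates (1) with any $m,k\ge1$, Theorem 3.2 holds with item 2 restricted to even $N$, and with deciding order $K-1$ or $K$. Their deciding order is always at most $4(m+k)\binom d2$.*

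| Updates | Lower bound | Upper bound |
|---|---|---|
| Simultaneous | $1$ | $1$ |
| Alternating | $\binom{n-1}2$ | $\binom{2n}2$ |
| Simultaneous, interaction terms canceled | $\binom{n-1}2$ | $3\binom{2n}2$ |
| Alternating, $m$ and $k$ updates | $\binom{n-1}2-1$ | $4(m+k)\binom{2n}2$ |

*Table 1: Worst-case deciding order with $n\ge4$ parameters per player. All lower bounds use quadratic zero-sum games.*

## 6 Related work

**Backward error analysis:** Testing stability through modified equations goes back at least to Warming and Hyett (1974). The closest work is Rosca et al. (2021), which builds on Barrett and Dherin (2021) and is developed further by Rosca (2023). Lu (2022) defines ODEs of arbitrary resolution for minimax algorithms. Related continuous models are analyzed by Grimmer et al. (2020), Chavdarova et al. (2021) and, for Adam, Feng et al. (2026). These works obtain their stability conclusions for games from particular low orders. We know of no earlier result showing that the required order is unbounded, or bounding it in terms of the dimension.

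**Two-player games:** Zhang and Yu (2020) use characteristic polynomials of the form (4), and Zhang et al. (2022) give local rates for alternating updates. Wang and Chizat (2023) expand the spectral radius of these updates to low order at Nash equilibria. Proposition 4.1 is a short consequence of their description of the imaginary eigenvectors.

**Tools:** The product over pairs of eigenvalues is a variant of a guardian map (Saydy et al., 1990). Fiez and Ratliff (2020) apply such maps to timescale separation in games. Lemma A.2 uses Dixon's (1902) theorem that a generic plane curve has a symmetric determinantal representation. We include a proof of the version we need. Reducing a perturbed multiple eigenvalue to a smaller matrix problem, as in Step 4, is standard (Kato, 1966).

## 7 Discussion

Higher-order drift makes the modified-Jacobian test reliable for alternating updates, but the worst case requires quadratically many orders. Checking the test against the next few orders is no safeguard, since all of them can agree on the wrong answer.

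Our results concern linear stability as $h\to0$, with thresholds on $h$ that depend on the game and the order. In this limit, drift can affect stability only when $J$ has imaginary eigenvalues, so the hard games are necessarily nongeneric. For each fixed small $h$, however, the wrong predictions are strict inequalities and persist on an open set of games. We have not determined the leading constant, which lies between $1/8$ and $1/2$ for players of equal size.

---

# Supplementary Material

## A Proof of the lower bound (Theorem 3.2)

**Notation**: Fix $n$, $K$ and $s$. Put $p=n-1$ and $\kappa=\binom p2$. Let $\Sigma=\operatorname{diag}(I,-I)$, with one block per player. A real matrix $J$ is the Jacobian of a quadratic zero-sum game exactly when $\Sigma J$ is symmetric, and then $\Sigma J$ is the Hessian of $E$. Transposes never include complex conjugation.

### Step 1: The drift of one block

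For $a>0$, let $b=\sqrt{1+a^2}$ and

$$J(a)=\begin{bmatrix}-a&b\\-b&a\end{bmatrix},\qquad E=-\tfrac a2\phi^2+b\phi\theta-\tfrac a2\theta^2 .$$

This payoff is strongly concave in $\phi$, and $\max_\phi E=\theta^2/(2a)$. We have $J(a)^2=-I$. The vector $r(a)=(b,\,a+i)^T/\sqrt{2-2ia}$ satisfies

$$J(a)r=ir,\qquad r^T\Sigma r=1,\qquad \bar r^{\,T}\Sigma r=0.$$

Since $\Sigma J(a)$ is symmetric, $r^T\Sigma$ is the corresponding left eigenvector. For this game, define

$$\beta(h;a)=r^T\Sigma\,\Omega(h)\,r=\sum_j\beta_j(a)h^j.$$

**Lemma A.1.** *For $q\ge1$,*

$$\beta_{2q-1}(a)=-\frac{a^{2q}}{2q},\qquad \beta_{2q}(a)=i\int_0^1t^q(1+a^2-t)^q\,dt .$$

**Proof.** The spectral projector $rr^T\Sigma$ equals $(I-iJ)/2$. Hence $\beta=\frac12\operatorname{Tr}\Omega-\frac i2\operatorname{Tr}(J\Omega)$. For the $2\times2$ matrix $X=M-I$,

$$\log M=\int_0^1X(I+tX)^{-1}dt=\int_0^1\frac{X+t(\det X)I}{1+t\operatorname{Tr}X+t^2\det X}\,dt .$$

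Since $\operatorname{Tr}J=0$, this gives

$$\beta(h;a)=\frac{\log\det M}{2h}-\frac{i\operatorname{Tr}(JM)}{2h}\int_0^1\frac{dt}{1+t\operatorname{Tr}X+t^2\det X}. \tag{A.1}$$

For alternating updates,

$$M=\begin{bmatrix}1-ha&hb\\-hb(1-ha)&1+ha-h^2b^2\end{bmatrix}.$$

Therefore $\det M=1-h^2a^2$, $\operatorname{Tr}(JM)=-2h$, $\operatorname{Tr}X=-h^2b^2$ and $\det X=h^2$. Expanding (A.1) in $h$ proves the lemma. $\square$

### Step 2: A pencil with high-order tangency

Let $H$ be diagonal. We call a complex symmetric matrix $Z$ *admissible for $H$* if the following hold.

- **(P1)** $Z$ has a simple eigenvalue $u_0$, and its other eigenvalues have negative real parts.
- **(P2)** The eigenvalue $\sum_ju_j\eta^j$ of $Z+\eta H$ that continues $u_0$ satisfies $\operatorname{Re}u_0=\dots=\operatorname{Re}u_\kappa=0$ and $s\operatorname{Im}u_1<0$.
- **(P3)** The map from complex symmetric matrices to $(\operatorname{Re}u_0,\dots,\operatorname{Re}u_\kappa)$ has surjective real differential at $Z$.

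**Lemma A.2.** *If $H=\operatorname{diag}(\sigma_1,\dots,\sigma_p)$ has distinct entries, then there is an admissible $p\times p$ matrix for $H$.*

**Proof.** Let $\mathcal G$ be the affine space of complex polynomials $G(u,\eta)$ of degree $p$ whose top homogeneous part is $T=\prod_j(u-\sigma_j\eta)$. Its dimension is $p+\kappa$, which is also the dimension of the space of symmetric matrices.

*Generic polynomials are determinants.* Consider the map $Z\mapsto G_Z=\det(uI-Z-\eta H)\in\mathcal G$. Choose the diagonal of $Z$ so that no three of the lines $\ell_j:=u-Z_{jj}-\sigma_j\eta=0$ meet. Expanding in the off-diagonal entries,

$$G_Z=\prod_j\ell_j-\sum_{j<l}Z_{jl}^2\prod_{q\ne j,l}\ell_q+(\text{terms of degree at least three in these entries}).$$

When all off-diagonal entries equal $y$, the partial derivatives of $G_Z$ are

$$-\prod_{q\ne j}\ell_q+O(y)\qquad\text{and}\qquad-2y\Big(\prod_{q\ne j,l}\ell_q+O(y)\Big).$$

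The $p+\kappa$ products displayed here are linearly independent. Indeed, in a vanishing linear combination, the part of degree $p-1$ forces the coefficients of the first kind to vanish. Evaluation at the points $\ell_j=\ell_l=0$ then eliminates those of the second kind.

The differential is therefore invertible for small $y\ne0$. So the image of this polynomial map contains a nonempty Zariski-open set, and its critical values lie in a proper subvariety. Consequently there is a nonzero polynomial $\Delta$ on $\mathcal G$ with the following property: if $\Delta(G)\ne0$, then $G=G_Z$ for some $Z$ at which the differential is invertible.

*Interpolation.* Given data $(u_0,\dots,u_\kappa,z_2,\dots,z_p)\in\mathbb C^{p+\kappa}$, put $u(\eta)=\sum_{j\le\kappa}u_j\eta^j$. We seek

$$G=T-u^p+(u-u_0)\prod_{j=2}^p(u-z_j)+\eta V(u,\eta),\qquad \deg V\le p-2,$$

such that $G(u(\eta),\eta)=O(\eta^{\kappa+1})$. The constant term vanishes automatically. This leaves $\kappa$ linear equations for the $\kappa$ coefficients of $V$. Their matrix consists of the first $\kappa$ Taylor coefficients of the functions $u(\eta)^j\eta^l$ with $j+l\le p-2$.

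This matrix is invertible for $u(\eta)=(1+\eta)^{p-1}$. In that case the functions span the same space as the powers $(1+\eta)^{j(p-1)+l}$, which have $\kappa$ distinct exponents $e$. The matrix of coefficients $\binom eq$, $0\le q<\kappa$, is invertible by the Vandermonde determinant.

Solving the equations thus defines a rational map $\Gamma$ from data to $\mathcal G$. Where $u_0,z_2,\dots,z_p$ are distinct, the data can be recovered locally from $G$. They are the roots of $G(u,0)$ and the Taylor coefficients of the branch through $(u_0,0)$. So $\Gamma$ is locally biholomorphic there, and $\Delta\circ\Gamma\not\equiv0$.

*Choice of data.* No nonzero complex polynomial vanishes on the whole set

$$\{u_0,\dots,u_\kappa\in i\mathbb R,\quad s\operatorname{Im}u_1<0,\quad \operatorname{Re}z_2,\dots,\operatorname{Re}z_p<0\}.$$

We can therefore choose data in this set at which $\Gamma$ is defined and $\Delta\circ\Gamma\ne0$. The resulting $Z$ satisfies (P1) and (P2). Varying the $u_j$ in $\Gamma$, and locally inverting $Z\mapsto G_Z$, gives a holomorphic right inverse of $Z\mapsto(u_0,\dots,u_\kappa)$. This proves (P3). $\square$

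### Step 3: Fixing the signs of the truncation errors

An eigenvector $x$ for a simple eigenvalue of a complex symmetric matrix has $x^Tx\ne0$. We always normalize it by $x^Tx=1$.

**Lemma A.3.** *There are $a_1,\dots,a_n>0$ and an admissible matrix for $\operatorname{diag}(\beta_1(a_1),\dots,\beta_1(a_n))$ whose eigenvector $x$ at $u_0$ satisfies*

$$s\operatorname{Re}\sum_{l=1}^nx_l^2\,\beta_j(a_l)<0\qquad(3\le j\le\kappa). \tag{A.2}$$

**Proof.** Take $a_l=l$ for $l\le p$, and let $H=\operatorname{diag}(\beta_1(a_l))_{l\le p}$. Lemma A.2 gives an admissible $Z_*$. Let $v$ be its eigenvector at $u_0$. For large $a_n=a$ and small $\varepsilon>0$, put

$$\sigma=\beta_1(a),\qquad \xi=-1/\sigma,\qquad \zeta=se^{i\pi/4},\qquad w^2=\varepsilon\zeta/\xi .$$

For $Z$ near $Z_*$, define

$$Z'=\begin{bmatrix}Z&wv\\wv^T&\sigma\end{bmatrix},\qquad H'=\begin{bmatrix}H&0\\0&\sigma\end{bmatrix}.$$

The last diagonal entry of $uI-Z'-\eta H'$ is $(1+\eta+\xi u)/\xi$. Its Schur complement is

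$$uI-Z-\eta H-\frac{\varepsilon\zeta}{1+\eta+\xi u}\,vv^T. \tag{A.3}$$

For bounded $u$ and small $\eta$, this expression is analytic near $(\varepsilon,\xi)=(0,0)$, where it equals $uI-Z-\eta H$. By (P3) and the implicit function theorem, we can choose $Z=Z(\varepsilon,\xi)$ continuously, with $Z(0,0)=Z_*$, so that the distinguished simple root of its determinant still satisfies (P2). Surjectivity of the differential is an open condition, so (P3) also persists.

At $\eta=0$, the determinant of (A.3) has $p$ roots near the eigenvalues of $Z_*$. By the trace, the remaining eigenvalue of $Z'$ is $\sigma+O(1)$, which has negative real part. Hence $Z'$ is admissible for $H'$ whenever $\varepsilon$ is small and $a$ is large.

The eigenvector of $Z'$ at $u_0$ is proportional to

$$\Big(y,\ \frac{w\xi\,v^Ty}{1+\xi u_0}\Big),$$

where $y$ spans the kernel of (A.3) at $(u,\eta)=(u_0,0)$. We can take $y\to v$ as $(\varepsilon,\xi)\to0$. After normalization, $x_1,\dots,x_p$ therefore stay bounded and $x_n^2/(\varepsilon\zeta\xi)\to1$.

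Fix $\varepsilon$ so small that this ratio is within $1/10$ of $1$ for all large $a$. By Lemma A.1, $\xi=2/a^2$, and $|\xi\beta_j(a)|\to\infty$ for each $j\ge3$. The argument of $s\zeta\xi\beta_j(a)$ is $5\pi/4$ for odd $j$ and $3\pi/4$ for even $j$. Thus

$$s\operatorname{Re}\big(x_n^2\beta_j(a)\big)\to-\infty\qquad(a\to\infty).$$

The other terms in (A.2) remain bounded, so any sufficiently large $a$ works. $\square$

### Step 4: From the pencil to a game

Fix the $a_l$ from Lemma A.3, and rename its $n\times n$ matrices $Z_*$ and $H$. Let $J_0$ be the direct sum of the $J(a_l)$, with block $l$ acting on $(\phi_l,\theta_l)$. Let $R$ be the $2n\times n$ matrix whose $l$-th column is $r(a_l)$, placed in block $l$. Then

$$J_0R=iR,\qquad R^T\Sigma R=I,\qquad \bar R^T\Sigma R=0,\qquad R^T\Sigma\,\Omega_j(J_0)R=\operatorname{diag}(\beta_j(a_l))_l .$$

For complex symmetric $Z$ near $Z_*$ and small $\delta>0$, define

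$$J=J_0+\delta\left(RZR^T+\bar R\bar Z\bar R^T\right)\Sigma .$$

The matrix $\Sigma J$ is real and symmetric, so $J$ defines a quadratic zero-sum game. For small $\delta$, this game inherits invertibility and both curvature properties from $J_0$. In the basis $[R,\bar R]$, whose inverse is $[R,\bar R]^T\Sigma$, we have exactly

$$J=\operatorname{diag}(iI+\delta Z,\,-iI+\delta\bar Z). \tag{A.4}$$

In the same basis,

$$\Omega(\delta\eta)=\begin{bmatrix}iI+\delta(Z+\eta H)+O(\delta^2)&O(\delta)\\O(\delta)&-iI+O(\delta)\end{bmatrix},$$

with entries analytic in $(\delta,\eta,\operatorname{Re}Z,\operatorname{Im}Z)$. Dividing the first $n$ rows by $\delta$ shows that

$$\delta^{-n}\det\big((i+\delta u)I-\Omega(\delta\eta)\big)$$

extends analytically to $\delta=0$, where it equals $(2i)^n\det(uI-Z-\eta H)$. Its simple root near $u_0$ has an expansion $\sum_ju_j(Z,\delta)\eta^j$. The coefficients are real-analytic, and at $\delta=0$ they are those of the pencil. Hence $\Omega(h)$ has the eigenvalue

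$$\lambda(h)=i+\sum_{j\ge0}\delta^{1-j}u_j(Z,\delta)h^j.$$

By (P3) and the implicit function theorem, there is a continuous choice $Z=Z(\delta,\tau)$, with $Z(0,0)=Z_*$, such that $\operatorname{Re}u_j=0$ for $j<K$ and $\operatorname{Re}u_K=\tau$. For this game,

$$\operatorname{Re}\lambda(h)=\delta^{1-K}\tau h^K+O(h^{K+1}). \tag{A.5}$$

By (A.4) and (P1), $J$ has simple eigenvalues $\pm i\omega$ with $\omega$ near $1$, and its other eigenvalues have negative real parts. Stability is therefore determined by $\lambda$, and the prediction of order $N$ by $\tilde\lambda_N$.

The right and left eigenvectors of $J$ at $i\omega$ are $Rx$ and $x^TR^T\Sigma$, where $x$ is the eigenvector of $Z$ at $u_0$. As $(\delta,\tau)\to0$, the number $c_j$ in (2) thus tends to the sum in (A.2). Also $\lambda'(0)=u_1$, so (3) and (P2) give $s\operatorname{Re}c_2<0$. Hence there is $c_*>0$ such that, for all small $\delta$ and $\tau$,

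$$s\operatorname{Re}c_j\le-c_*\qquad(2\le j\le K).$$

Fix such a $\delta>0$. Then choose a small $\tau$ of sign $-s$ with $\delta^{1-K}|\tau|<c_*$.

Since $\rho(M(h))=\exp(h\operatorname{Re}\lambda(h))$ for small $h$, equation (A.5) proves item 1. For $1\le N<K$, equations (2) and (A.5) show that $\operatorname{Re}\tilde\lambda_N$ has a leading term of order $h^{N+1}$ and sign $s$. This proves item 2. For $N\ge K$, its leading term is that of (A.5), which proves item 3. $\square$

## B Proof of the upper bound (Theorem 3.3)

**Notation**: We treat any real matrix polynomial $M(h)=I+hJ+O(h^2)$ with $J$ invertible. Let $e$ be the degree in $h$ of $\det(\mu I-M(h))$.

The eigenvalues of $M$, with multiplicity, are $\mu_j=1+hz_j$, where the $z_j$ are the eigenvalues of the polynomial matrix $(M-I)/h$. The $z_j$ are integral over $\mathbb C[h]$ and have convergent Puiseux expansions for small $h>0$. The eigenvalues $\lambda_j=h^{-1}\log\mu_j$ of $\Omega$ also have such expansions, and $\lambda_j(0)=z_j(0)\ne0$. We write $\operatorname{ord}$ for the order of vanishing at $h=0$, with $\operatorname{ord}0=\infty$.

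### Step 1: Bounding the total tangency

Let $S_\pm$ be the sum of $\operatorname{ord}(\lambda_j\pm\lambda_l)$ over the pairs $j<l$ for which this order is finite.

**Lemma B.1.** *We have $S_\pm\le(d-1)e$. If $M$ has degree at most two, then in addition:*

*(i) $S_+\le(d-1)e-\binom d2$;*

*(ii) if $\lambda_j+\lambda_l\equiv0$ and $\lambda_j(0)$ is imaginary, then $\operatorname{Re}\lambda_j\equiv0$.*

**Proof.** Extend the degree at $h=\infty$ from $\mathbb C(h)$ to the splitting field generated by the $\mu_j$. Put $\gamma_j=\max(0,\deg\mu_j)$. Gauss's lemma, applied to $\prod_j(\mu-\mu_j)$, gives $\sum_j\gamma_j=e$.

Let $P$ be the product, over $j<l$, of the nonzero elements among

$$(\mu_j\mu_l-1)/h=z_j+z_l+hz_jz_l.$$

It is Galois invariant and integral over $\mathbb C[h]$, so it is a nonzero polynomial. Each factor has the same order at zero as $\lambda_j+\lambda_l$. Therefore

$$S_+=\operatorname{ord}P\le\deg P\le\sum_{j<l,\ \mu_j\mu_l\ne1}(\gamma_j+\gamma_l-1)\le(d-1)e. \tag{B.1}$$

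The same argument, applied to the product of the nonzero $(z_j-z_l)^2$, gives $2S_-\le2(d-1)e$.

Now suppose $M$ has degree at most two. Then $\deg\mu_j\le2$ for every extension of the degree. If $\mu_j\mu_l=1$, then

$$z_jz_l=(2-\mu_j-\mu_l)/h^2$$

is integral over $\mathbb C[h]$ and has no pole above $h=\infty$. It is therefore constant, and its value is $-\lambda_j(0)^2$. Thus

$$\mu_j+\mu_j^{-1}=2+h^2\lambda_j(0)^2. \tag{B.2}$$

If $\lambda_j(0)$ is imaginary, the right side lies in $(-2,2)$ for small $h>0$. Then $|\mu_j|=1$, which proves (ii).

Since $\lambda_j(0)\ne0$, equation (B.2) also gives $\gamma_j+\gamma_l\ge2$. Adding the omitted pairs can therefore only increase the sum in (B.1). The full sum is $(d-1)e-\binom d2$, which proves (i). $\square$

### Step 2: Comparing with the truncation

For each $j$ with $\operatorname{Re}\lambda_j\not\equiv0$, define

$$\nu_j=\sum_{l=1}^d\min\{\operatorname{ord}\operatorname{Re}\lambda_j,\ \operatorname{ord}(\lambda_j-\lambda_l)\}.$$

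**Lemma B.2.** *At a non-neutral equilibrium, every order $N\ge\max_j\nu_j$ predicts correctly.*

**Proof.** Each ratio $|\lambda_j-\lambda_l|/|\operatorname{Re}\lambda_j|$ has a limit in $[0,\infty]$ as $h\to0^+$. Choose $\vartheta\in(0,1)$ different from all these limits. On the circle $|z-\lambda_j|=\vartheta|\operatorname{Re}\lambda_j|$, the reverse triangle inequality gives

$$|z-\lambda_l|\ge c\max\{|\operatorname{Re}\lambda_j|,|\lambda_j-\lambda_l|\}$$

for some $c>0$ and all small $h$. Multiplying over $l$, we obtain $|\det(zI-\Omega)|\ge c'h^{\nu_j}$ on this circle, with $c'>0$.

Replacing $\Omega$ by $(1-t)\Omega+t\tilde J_N$ changes the determinant by $O(h^{N+1})$, uniformly for bounded $z$ and $t\in[0,1]$. For small $h$, no eigenvalue therefore meets any of these circles as $t$ varies. The eigenvalue starting at $\lambda_j$ stays inside its circle, so its real part keeps its sign.

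In the stable case this applies to all $d$ eigenvalues. In the unstable case it applies to an eigenvalue with positive real part. $\square$

### Step 3: Combining the bounds

If $\operatorname{Re}\lambda_j(0)\ne0$, then $\nu_j=0$. Otherwise $\lambda_j(0)$ is imaginary and nonzero. Since $M$ is real, $\bar\lambda_j=\lambda_{j'}$ for some $j'\ne j$. The term $l=j'$ in $\nu_j$ is zero. For $l\ne j'$, the identity

$$\lambda_{j'}+\lambda_l=2\operatorname{Re}\lambda_j-(\lambda_j-\lambda_l)$$

bounds the $l$-th term by $\operatorname{ord}(\lambda_{j'}+\lambda_l)$.

If this order is finite, it is a summand of $S_+$. If it is infinite, then $\lambda_j-\lambda_l=2\operatorname{Re}\lambda_j\not\equiv0$, and the $l$-th term is a summand of $S_-$. Different values of $l$ use different summands. Hence

$$\nu_j\le S_++S_-\le2(d-1)e. \tag{B.3}$$

When $M$ has degree at most two, Lemma B.1(ii) excludes the infinite case. Then

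$$\nu_j\le S_+\le(d-1)e-\tbinom d2. \tag{B.4}$$

For alternating updates, the entries of the matrix in (4) are affine in $h$. So $e\le d$ and $\nu_j\le\binom d2$, and Lemma B.2 bounds the deciding order.

Finally, $\rho(M)=\exp(h\max_j\operatorname{Re}\lambda_j)$, and the term $l=j$ shows that $\operatorname{ord}\operatorname{Re}\lambda_j\le\nu_j$. This gives the bound on $|\rho(M)-1|$. $\square$

## C Proofs of the remaining results

### C.1 Simultaneous updates (Proposition 3.1)

Both $M$ and $\tilde J_N$ are polynomials in $J$. For $N\ge1$, an eigenvalue $z$ of $J$ gives the eigenvalue $1+hz$ of $M$ and the eigenvalue $z-hz^2/2+O(h^2)$ of $\tilde J_N$.

If $\operatorname{Re}z\ne0$, its sign determines the stability of both. If $z=i\omega\ne0$, both are unstable, since $|1+hz|>1$ and $\operatorname{Re}(-hz^2/2)>0$. Bilinear games show that order 0 is insufficient. $\square$

### C.2 Nash equilibria (Proposition 4.1)

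Here $J+J^T=2\operatorname{diag}(A,D)\preceq0$. The spectrum of $J$ therefore lies in the closed left half-plane, and its imaginary eigenvalues are semisimple. As in Wang and Chizat (2023), an eigenvector $(x,y)$ at $i\omega$ satisfies $x^*Ax+y^*Dy=0$, so $Ax=0$ and $Dy=0$.

It follows that $(x,-y)$ is an eigenvector at $-i\omega$. The plane spanned by $(x,0)$ and $(0,y)$ is invariant under $M$. On this plane, $M$ has determinant $1$ and trace $2-h^2\omega^2$, so its eigenvalues have modulus one for small $h$.

These planes span the sum of the imaginary eigenspaces. On the quotient, $M=I+hJ+O(h^2)$ and all eigenvalues of $J$ have negative real parts. The equilibrium is thus neutral if $J$ has an imaginary eigenvalue. Otherwise it is stable, and every order predicts this. $\square$

### C.3 Regularized and multiple updates (Theorem 5.1)

For the upper bound in (a), use (B.4) with $e\le2d$. For the upper bound in (b), use (B.3) with $e\le(m+k)d$.

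The proof in Section A depends on the update rule only through identity (3) and the coefficients $\beta_j(a)$. We recompute these coefficients from (A.1).

**(a)** Identity (3) holds because (5) has degree two. On the block $J(a)$,

$$\operatorname{Tr}(JM)=-2h,\quad \operatorname{Tr}X=-h^2b^2,\quad \det X=h^2+\tfrac14h^4b^2,\quad \det M=1-h^2a^2+\tfrac14h^4b^2 .$$

Thus $\beta_j$ is real for odd $j$ and imaginary for even $j$, and $\beta_1=-a^2/2$. The only new term is $h^4b^2/4=h^2((ha)^2+h^2)/4$, which does not affect the highest power of $a$ in any coefficient. As $a\to\infty$, we therefore still have

$$\beta_{2q-1}\sim-\frac{a^{2q}}{2q},\qquad \beta_{2q}\sim\frac{i\,a^{2q}}{q+1}.$$

Steps 2–4 apply unchanged.

**(b)** Define the following polynomials in $ha$:

$$P_1=(1-ha/m)^m,\quad P_2=(1+ha/k)^k,\quad Q_1=\frac{1-P_1}{ha},\quad Q_2=\frac{P_2-1}{ha}.$$

On the block $J(a)$,

$$M=\begin{bmatrix}P_1&hbQ_1\\-hbQ_2P_1&P_2-h^2b^2Q_1Q_2\end{bmatrix}.$$

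Hence

$$\det M=P_1P_2,\quad \operatorname{Tr}(JM)=-h(Q_1+Q_2),\quad \det X=h^2Q_1Q_2,\quad \operatorname{Tr}X=P_1P_2-1-h^2Q_1Q_2.$$

By (A.1), $\operatorname{Im}\beta$ is a power series in $(ha,h)$ with coefficients independent of $a$. So $\operatorname{Im}\beta_j=O(a^j)$. For odd $j$,

$$\operatorname{Re}\beta_j(a)=-\frac{m^{-j}+k^{-j}}{2(j+1)}\,a^{j+1}.$$

The values $\beta_1(a)$ are therefore distinct, and $\xi=-1/\beta_1(a)$ is asymptotic to a positive multiple of $a^{-2}$. The proof of Lemma A.3 gives (A.2) for all odd $j$ with $3\le j\le\kappa$.

Step 4 then gives (A.5). It shows that every even order $2\le N<K$ predicts the opposite of the truth, and that every order $N\ge K$ is correct. Order 0 predicts neutrality, so it is also wrong. One of $K-2$ and $K-1$ is even, and the deciding order is thus $K-1$ or $K$. $\square$
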